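# Twin-SAG: On the Anonymity–Utility Trade-off of Structure-Attribute Graph Data under Seeded Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we study how much anonymity any scheme can give the users of a fixed *Structure-Attribute Graph* (SAG) while keeping its normalized cut-norm loss below $\eta$. No model is assumed for the links, the attributes, or their correlations. We assume that the average degree $d$ and the average number of users per attribute grow, that link weights are bounded, and that the adversary knows a random $\delta$-fraction of the users (seeds), where $1/d\ll\delta\ll1$. We obtain two results. (i) The best achievable entropy anonymity equals the value of one convex program, the *twin entropy* of the graph, up to a constant factor in $\eta$ and a vanishing additive term. The characterization becomes exact as $\eta\to0$. (ii) Both bounds are attained efficiently. A single polynomial-time attack meets the upper bound against every scheme, without knowing the scheme. A partition of the users, found in expected polynomial time, meets the lower bound against every attack. We also prove versions for top-$t$ candidate lists and, when $\delta d\gg\log n$, for edit distance.

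**Index Terms**—Anonymity analysis; de-anonymization; anonymization; Structure-Attribute Graph (SAG) data; cut norm

## 1 Introduction

Social and communication data usually record both the links among users and the attributes of each user. Before sharing such data, the owner removes the names and perturbs the rest. An adversary who holds a second version of the data, and who recognizes a few users, then tries to restore the names [2].

Ji et al. [1] called these data Structure-Attribute Graphs (SAGs). They measured anonymity by the average entropy of a user's identity, divided by $\log n$ for $n$ users. They analyzed this quantity for independent attributes, and designed an attack, De-SAG, that combines attribute-based candidate lists with structural matching. They left three problems open: to analyze structure and attributes together, to allow correlated attributes, and to design anonymization schemes for SAG data.

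Behind these problems is the question that a data owner faces: *given this particular dataset and a limit on the loss of utility, how anonymous can its users be made?* The sharp results on graph alignment concern random graphs under prescribed noise. Here the graph is arbitrary and the owner may perturb it in any way.

We answer this question, up to a constant factor in the loss, when utility is measured in cut norm and the adversary has random seeds. Our contributions are as follows.

1) We introduce the *twin entropy* $T(\eta)$ of a SAG. It is the largest entropy of a random pairing of users that no single cut query separates by more than $\eta$ in total. Suppose that link weights are bounded, that the average degree $d$ and the average number of users per attribute tend to infinity, and that the seed density satisfies $1/d\ll\delta\ll1$. Then, for fixed $\eta\in(0,1]$, the best anonymity $\mathbb A^*(\eta)$ over all schemes with loss at most $\eta$ satisfies
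$$\frac{T(\eta/1000)}{\log n}-o(1)\le\mathbb A^*(\eta)\le\frac{T(10\eta)}{\log n}+o(1).$$
The upper bound can fail when $\delta\ll1/d$.

2) We give efficient strategies for both sides, which we call Twin-SAG. The attack solves a maximum-entropy program, and its auxiliary graph need only be close to the original in cut norm. The defense partitions the users and publishes class averages. Under the assumptions above, class-based anonymization is therefore optimal on every SAG, up to the constant factor in the loss.

3) We extend the analysis to top-$t$ lists and to edit distance. For edit distance the attack needs $\delta d\gg\log n$, and it becomes a softened form of set-based De-SAG.

**Roadmap.** Section 2 reviews related work and Section 3 gives the model. Section 4 contains the anonymity analysis. Section 5 presents the algorithms and the two extensions. Section 6 concludes.

## 2 Related Work

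### 2.1 De-anonymization Attacks

Narayanan and Shmatikov [2] showed that a mapping can be propagated from a few seeds on real networks. Yartseva and Grossglauser [3], Korula and Lattanzi [4], and Mossel and Xu [5] proved guarantees for seeded attacks on random graphs with independently sampled links. De-SAG [1] adds attribute similarity to structural attacks and is evaluated experimentally.

### 2.2 Defense

The schemes of [6][7] edit a graph until each user resembles $k-1$ others. Hay et al. [8] and Bhagat et al. [9] group users into classes, and our defense has this form. Bonchi et al. [10] and Boldi et al. [11] evaluate random perturbations by posterior entropy. Riondato et al. [12] approximate the best summary with a given number of classes, under entrywise and cut-norm errors. Their benchmark is the best partition, whereas ours is the best scheme of any kind.

Cut queries are also a standard notion of utility in differential privacy [13][14]. For tables, privacy–utility trade-offs have been expressed as rate–distortion problems [15].

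### 2.3 De-anonymizability Analysis

Following Pedarsani and Grossglauser [16], sharp recovery thresholds were found for correlated Erdős–Rényi graphs [17]. Du [18] determined the optimal recoverable fraction in a sparse regime, outside countably many parameter values. Attributed random models are treated in [19][20][21]. Lee et al. [22] give sufficient conditions for de-anonymization in terms of the utility of the release.

### 2.4 Remark

To our knowledge, no earlier result bounds the anonymity of an arbitrary graph from both sides over all schemes of a given utility.

Several of our tools are known. Approximation by class averages in cut norm is the weak regularity of Frieze and Kannan [23]. For dense graphs, Lovász and Szegedy [24] related it to a similarity metric on vertices. Our use of symmetrization to sample columns follows Rudelson and Vershynin [25]. The minimax property of maximum entropy is due to Topsøe [26], and the relaxation of the cut norm is that of Alon and Naor [27]. Our rounding uses a random codebook, as in rate–distortion theory.

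The new steps are Lemmas 2 and 4. The first shows that, once seeds are present, every plausible de-anonymization is a pairing of approximate twins. The second rounds any such pairing to a partition, with no density or regularity assumption.

## 3 Data Model, Preliminaries, and Definitions

Logarithms are natural, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise. Table 1 lists the main notation.

**TABLE 1. Notations.**

| Notation | Description |
|---|---|
| $n$, $N$ | numbers of users and attributes |
| $m$, $M$ | numbers of user–user and user–attribute links |
| $d=2m/n$, $b=M/N$ | average degree; average number of users per attribute |
| $X$, $X'$, $X''$ | original, anonymized, and auxiliary data |
| $\theta$, $1/s$ | weight of the structure; largest link weight |
| $\eta$, $\delta$ | allowed loss; seed density |
| $\tau$, $\sigma$ | error terms, defined in (2) |

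### 3.1 Data Model

A SAG $G=(V,E,A,W)$ consists of users $V$, a simple graph $E$ on $V$, attributes $A$, and user–attribute links $W$. We assume $n\ge3$ and $m\ge1$. Fix $\theta\in[0,1]$, with $\theta=1$ if there are no user–attribute links.

We represent $G$ by a matrix $X$ with rows $V$ and columns $V\cup A$. An entry is $\theta/(2m)$ for a user–user link, $(1-\theta)/M$ for a user–attribute link, and zero otherwise. The entries sum to one.

For a matrix $B$, let $B_u$ be its row $u$. If its columns are $V\cup A$, let $B^\circ$ be the block of user columns. Define
$$\|B\|=\max_f\sum_u|\langle B_u,f\rangle|=\max_g\|g^{\mathsf T}B\|_1, \tag{1}$$
where, here and below, $f$ and $g$ range over vectors with entries in $[-1,1]$. This norm lies between the cut norm (the largest absolute sum of a submatrix) and four times the cut norm.

Fix $s\in(0,1]$. An *$\eta$-copy* of $G$ is a nonnegative matrix $X'$ such that

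- its user block is symmetric, with entries at most $\theta/(2ms)$, and
- its *loss* $\|X-X'\|$ is at most $\eta$.

Thus a copy is a weighted SAG with link weights at most $1/s$. Editing an $\eta$-fraction of the links of each kind gives an $\eta$-copy. Keeping each user–user link with probability $s$, at weight $1/s$, has expected loss $O((sd)^{-1/2})$ when $sd\ge1$ [28, Prop. 2]. In particular, two good copies may share almost no links.

Our error terms are
$$\tau=\frac1{\sqrt{\delta sd}},\qquad \sigma=\frac{\theta}{\sqrt d}+\frac{1-\theta}{\sqrt b}, \tag{2}$$
with the last term omitted if $\theta=1$.

### 3.2 De-anonymization

An *anonymization scheme with loss $\eta$* is any procedure that produces a possibly random $\eta$-copy $X'$. The copy is released on anonymous nodes $1,\dots,n$. Node $i$ represents user $\pi(i)$, where $\pi$ is a uniformly random bijection. As in [1], attributes keep their names.

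The adversary sees the release and an auxiliary $\eta$-copy $X''$ with real names. Each user belongs to the seed set $S$ independently with probability $\delta\in(0,1)$, and the adversary knows the node of each seed. The three objects $(X',X'')$, $\pi$, and $S$ are independent.

An attack outputs a distribution $(P_{ij})_{j\in V}$ for each node $i$. Its *log-loss* is
$$\frac1n\sum_i\log\frac1{P_{i,\pi(i)}}.$$

### 3.3 Anonymity

We use the measure of [1], evaluated at the posterior distribution. The anonymity of a scheme is
$$\mathbb A=\frac1{n\log n}\sum_i H\big(\pi(i)\mid\text{release, seeds}\big).$$
Equivalently, $\mathbb A\log n$ is the least expected log-loss of an adversary who knows $G$ and the scheme. Let $\mathbb A^*(\eta)$ be the supremum of $\mathbb A$ over all schemes with loss $\eta$.

A *coupling* is a doubly stochastic $n\times n$ matrix. A *subcoupling* is a nonnegative $n\times n$ matrix with row and column sums at most one. Define
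$$H(P)=\frac1n\sum_{u,j}P_{uj}\log\frac1{P_{uj}},\qquad D(P)=\max_f\sum_{u,j}P_{uj}\,|\langle X_u-X_j,f\rangle|.$$
The *twin entropy* of $G$ is
$$T(\eta)=\max\{H(P):P\text{ is a coupling},\ D(P)\le\eta\}. \tag{3}$$

This is a convex program. The query $f$ is the same for all pairs, so paired users may have no common neighbor.

## 4 Anonymity Analysis: From the Twin Perspective

### 4.1 Preliminary Analysis

We first state a standard sampling bound.

**Lemma 1.** *Let $v_1,\dots,v_r$ be independent random vectors, each taking finitely many values, and let $\mathcal B=\prod_c[-\rho_c,\rho_c]$. For either choice of sign,*
$$\mathbb E\sup_{x\in\mathcal B}\pm\sum_i\big(|\langle v_i,x\rangle|-\mathbb E|\langle v_i,x\rangle|\big)\le2\sum_c\rho_c\Big(\sum_i\mathbb E v_{ic}^2\Big)^{1/2}.$$

*Proof:* Let $\epsilon_i$ be independent uniform signs. By symmetrization, the left side is at most $2\,\mathbb E\sup_x\sum_i\epsilon_i|\langle v_i,x\rangle|$. The contraction principle [29, Ch. 4] states that $\mathbb E\sup_t\sum_i\epsilon_i|t_i|\le\mathbb E\sup_t\sum_i\epsilon_it_i$ when $t$ ranges over a bounded set. This gives the bound $2\sum_c\rho_c\,\mathbb E|\sum_i\epsilon_iv_{ic}|$. Cauchy–Schwarz completes the proof. □

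Let $B^S$ be obtained from $B$ by multiplying each user column $w$ by $\mathbf 1\{w\in S\}/\delta$. Attribute columns are unchanged. For a subcoupling $P$ between nodes and users, define its *mismatch*
$$\Lambda(P)=\max_f\sum_{i,j}P_{ij}\,\big|\langle (X')^S_{\pi(i)}-(X'')^S_j,f\rangle\big|.$$
The adversary knows this function, because $(X')^S_{\pi(i)}$ records only the attributes of node $i$ and its links to seeds.

Let $Q$ be the true coupling, given by $Q_{i,\pi(i)}=1$. Let $P^\pi$ be $P$ with row $i$ renamed $\pi(i)$.

**Lemma 2.** *Let $X',X''$ be $\eta$-copies with $0<\eta\le1$. With probability at least $1-9\tau/\eta$ over $S$,*

*(i) $\Lambda(Q)\le3\eta$; and*

*(ii) every subcoupling $P$ with $\Lambda(P)\le6\eta$ satisfies $D(P^\pi)\le10\eta$.*

*Proof:* For a fixed matrix $B$, put
$$\Delta^\pm(B)=\max_g\pm\big(\|g^{\mathsf T}B^S\|_1-\|g^{\mathsf T}B\|_1\big)\ge0.$$
The user columns of $B^S$ are independent, so Lemma 1 gives
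$$\mathbb E\Delta^\pm(B)\le\frac2{\sqrt\delta}\sum_u\|B^\circ_u\|_2\le\frac2{\sqrt\delta}\Big(n\sum_{u,w}(B^\circ_{uw})^2\Big)^{1/2}.$$

The user blocks of $X,X',X''$ have entries in $[0,1/(nsd)]$. Their entry sums are at most $1$, $1+\eta$, and $1+\eta$, respectively. Hence the sum of squares is at most $1/(nsd)$ for $B=X$, and at most $3/(nsd)$ for $B=X-X'$ and $B=X-X''$. It follows that
$$Z=\Delta^+(X-X')+\Delta^+(X-X'')+\Delta^-(X)$$
has mean at most $(2+4\sqrt3)\tau<9\tau$. By Markov's inequality, $Z\le\eta$ with the stated probability. Assume this event.

(i) Let $e=\|(X-X')^S\|+\|(X-X'')^S\|$. By (1), $e\le2\eta+Z-\Delta^-(X)$. The triangle inequality gives $\Lambda(Q)\le e\le3\eta$.

(ii) Let $D^S$ be defined like $D$, with $X^S$ in place of $X$. The row and column sums of $P$ are at most one, so the triangle inequality gives $D^S(P^\pi)\le\Lambda(P)+e$.

For signs $z=(z_{uj})$, put
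$$y_z=\sum_{u,j}P^\pi_{uj}z_{uj}(\mathbf e_u-\mathbf e_j),$$
where $\mathbf e_u$ is the $u$th unit vector. Then $y_z\in[-2,2]^n$, and
$$D(P^\pi)=\max_z\|y_z^{\mathsf T}X\|_1,\qquad D^S(P^\pi)=\max_z\|y_z^{\mathsf T}X^S\|_1.$$
Therefore
$$D(P^\pi)\le D^S(P^\pi)+2\Delta^-(X)\le8\eta+2Z\le10\eta.\qquad\square$$

The event in Lemma 2 covers all subcouplings at once, including those chosen after seeing the seeds. The next lemma tells the adversary which one to choose.

**Lemma 3 ([26]).** *Let $P^*$ maximize $H$ over a compact convex set of couplings that contains $Q$. Then the log-loss of $P^*$ is at most $H(P^*)$.*

*Proof:* The derivative of $H$ at $P^*$ in the direction $Q-P^*$ is not positive. It would be $+\infty$ if some $P^*_{i,\pi(i)}$ vanished. Hence it equals $\frac1n\sum_{i,j}(Q_{ij}-P^*_{ij})\log(1/P^*_{ij})$, which is the log-loss minus $H(P^*)$. □

### 4.2 From Couplings to Classes

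We identify a partition of $V$ with the matrix $\Pi$ that averages over its classes. The *class release* $X_\Pi$ has user block $\Pi X^\circ\Pi$, and its attribute block is that of $\Pi X$. It is a copy of $G$ in which the users of each class are interchangeable. Let $k(u)$ be the size of the class of $u$.

A *fractional partition* is a finite family of nonempty sets $U_a\subseteq V$, with weights $\lambda_a>0$, such that $\sum_{a:u\in U_a}\lambda_a=1$ for every $u$. Let $\bar X_a$ be the average row of $X$ over $U_a$. The *spread* of the family is
$$\beta=\max_f\sum_a\lambda_a\sum_{u\in U_a}|\langle X_u-\bar X_a,f\rangle|.$$
The *scale* of $a$ is $\ell(a)=\lfloor\log_2|U_a|\rfloor$.

> **Algorithm 1: Rounding with an integer parameter $K$**
> 1. Independently for each $a$, draw $\xi_a\sim\mathrm{Bin}(K,\lambda_a)$. Put $R_u=\sum_{a:u\in U_a}\xi_a$.
> 2. Independently, each user $u$ picks an index $a$ with $u\in U_a$, with probability $\xi_a/\max(R_u,K)$. With the remaining probability, $u$ picks nothing.
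> 3. Users who picked the same index form a class. Every other user forms a class alone.

Let $U(u)$ be the set picked by $u$, or $\{u\}$ if $u$ picked nothing.

**Lemma 4.** *Suppose that at most $L$ scales occur and that $1\le K\le n$. The partition $\Pi$ of Algorithm 1 satisfies:*

*(i) $\mathbb E\|X-X_\Pi\|\le16\beta+20\sqrt{L/K}+12\sigma$;*

*(ii) $\mathbb E\,\frac1n\sum_u|U(u)|/k(u)\le K+1$;*

*(iii) for any numbers $\phi_a\in[0,1]$,*
$$\mathbb E\Big(\frac1n\sum_a\lambda_a|U_a|\phi_a-\frac1n\sum_a\phi_a\,\#\{u:u\text{ picks }a\}\Big)_+\le\frac2{\sqrt K}.$$

*Proof:* (i) The difficulty is that very few sets may be drawn, while the loss is a maximum over exponentially many queries. We proceed in four steps.

*Step 1: reduction to rows.* Let $Y_u=\bar X_a$ if $u$ picks $a$, and $Y_u=X_u$ if $u$ picks nothing. Then $\Pi Y=Y$. The norm (1) is invariant under transposition, and it does not increase when we multiply by $\Pi$ or delete columns. Since $X^\circ$ is symmetric,
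$$\|X-X_\Pi\|\le\|X-\Pi X\|+\|\Pi X^\circ(I-\Pi)\|\le2\|X-\Pi X\|\le4\|X-Y\|. \tag{4}$$

*Step 2: the choices of the users.* For $x=Xf$, let $\bar x_a$ be the average of $x$ over $U_a$. Given $\xi$, the vectors $X_u-Y_u$ are independent, and $u$ picks $a$ with probability at most $\xi_a/K$. Lemma 1 and Jensen's inequality give
$$\mathbb E\|X-Y\|\le\mathbb EJ+2\sum_c\Big(\sum_u\mathbb E(X_{uc}-Y_{uc})^2\Big)^{1/2}, \tag{5}$$
where
$$J=\max_{x=Xf}\sum_a\frac{\xi_a}K\sum_{u\in U_a}|x_u-\bar x_a|.$$

Let $\omega_c$ be $\theta/(2m)$ for a user column and $(1-\theta)/M$ for an attribute column. If $u$ picks $a$, then $(X_{uc}-Y_{uc})^2\le\omega_c(X_{uc}+\bar X_{ac})$. This event has probability at most $\lambda_a$, so
$$\sum_u\mathbb E(X_{uc}-Y_{uc})^2\le2\omega_c\sum_uX_{uc}.$$
By Cauchy–Schwarz over each of the two kinds of columns, the last term of (5) is at most $2\sqrt2\,\sigma\le3\sigma$.

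*Step 3: smoothing within a scale.* Let $\nu_a$ be the uniform probability vector on $U_a$. With sums over the indices $a$ of scale $\ell$ whose sets contain $u$, define
$$r_{u\ell}=\sum\lambda_a,\qquad\hat r_{u\ell}=\sum\frac{\xi_a}K,\qquad\kappa_{u\ell}=\frac1{r_{u\ell}}\sum\lambda_a\nu_a.$$
Pairs with $r_{u\ell}=0$ are omitted. Put $\hat x_{u\ell}=\langle\kappa_{u\ell},x\rangle$. By convexity,
$$\sum_{u,\ell}r_{u\ell}|x_u-\hat x_{u\ell}|\le\beta\quad\text{for every }x=Xf. \tag{6}$$
We have $J\le J_1+J_2$, where
$$J_1=\max_{x=Xf}\sum_{u,\ell}\hat r_{u\ell}|x_u-\hat x_{u\ell}|,\qquad J_2=\max_{x=Xf}\sum_a\frac{\xi_a}K\sum_{u\in U_a}|\hat x_{u\ell(a)}-\bar x_a|.$$

Let $\mu=X\mathbf 1$. Then $\sum_u\mu_u=1$ and $|x_u|\le\mu_u$, so
$$|x_u-\hat x_{u\ell}|\le\mu_u+\hat\mu_{u\ell}\le2\mu_u+|\mu_u-\hat\mu_{u\ell}|.$$
Together with (6), this gives
$$J_1\le\beta+\sum_{u,\ell}(\hat r_{u\ell}-r_{u\ell})_+\big(2\mu_u+|\mu_u-\hat\mu_{u\ell}|\big).$$
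The variable $\hat r_{u\ell}$ is nonnegative, with mean $r_{u\ell}$ and variance at most $r_{u\ell}/K$. Thus
$$\mathbb E(\hat r_{u\ell}-r_{u\ell})_+\le\min\Big\{r_{u\ell},\tfrac12\sqrt{r_{u\ell}/K}\Big\}.$$
For the term $2\mu_u$, use the second bound and $\sum_\ell\sqrt{r_{u\ell}}\le\sqrt L$. For the other term, use the first bound and (6) with $x=\mu$. We obtain
$$\mathbb EJ_1\le2\beta+\sqrt{L/K}.$$

*Step 4: the smoothed queries.* Write $\xi_a=\sum_{i=1}^K\xi_{ai}$ with independent Bernoulli$(\lambda_a)$ variables. Draw independent uniform members $u_{ai}\in U_a$, and set
$$v_{ai}=\frac{\xi_{ai}|U_a|}K\big(\kappa_{u_{ai}\ell(a)}-\nu_a\big).$$
Averaging $\sum_{a,i}|\langle v_{ai},x\rangle|$ over the members gives the sum in $J_2$. By Jensen's inequality,
$$\mathbb EJ_2\le\mathbb E\max_{x=Xf}\sum_{a,i}|\langle v_{ai},x\rangle|.$$
For each fixed $x=Xf$, the last sum has mean at most $2\beta$, by (6) and the definition of $\beta$.

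At scale $\ell$, the entries of $\kappa_{u\ell}$ and $\nu_a$ lie in $[0,2^{-\ell}]$, and $|U_a|<2^{\ell+1}$. Hence, for every coordinate $w$,
$$\sum_{a,i}\mathbb E\,v_{ai}(w)^2\le\frac2K\sum_a\lambda_a\sum_{u\in U_a}\big(\kappa_{u\ell(a)}(w)+\nu_a(w)\big)=\frac4K.$$
The equality uses $\sum_{u,\ell}r_{u\ell}\kappa_{u\ell}(w)=\sum_a\lambda_a|U_a|\nu_a(w)=1$.

Every $x=Xf$ lies in the box $\prod_w[-\mu_w,\mu_w]$. Lemma 1 therefore gives $\mathbb EJ_2\le2\beta+4/\sqrt K$. Substituting in (5), we get
$$\mathbb E\|X-Y\|\le4\beta+5\sqrt{L/K}+3\sigma,$$
and (4) proves (i).

(ii) The users who pick $a$ contribute $|U_a|$ in total, provided that there are any, and this requires $\xi_a\ge1$. Each other user contributes one. So $\sum_u|U(u)|/k(u)\le\sum_a\xi_a|U_a|+n$, which has mean $(K+1)n$.

(iii) Write the expression as $\mathbb E(\Phi_0-\Phi)_+$, and put $\Phi'=\frac1{nK}\sum_a\xi_a|U_a|\phi_a$. We use three bounds.

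- The variable $\Phi'$ has mean $\Phi_0$ and variance at most $\sum_a\lambda_a|U_a|^2/(Kn^2)\le1/K$.
- We have $0\le\Phi'-\mathbb E[\Phi\mid\xi]\le\frac1n\sum_u(R_u/K-1)_+$. The right side has mean at most $1/(2\sqrt K)$.
- Given $\xi$, the variable $\Phi$ is an average of $n$ independent variables in $[0,1]$. Its conditional variance is at most $1/(4n)\le1/(4K)$.

The three errors add up to at most $2/\sqrt K$. □

We call a run of Algorithm 1 *good* if each of the three random quantities in Lemma 4 is at most four times its bound. By Markov's inequality, a run is good with probability at least $1/4$.

### 4.3 The Optimal Anonymity

From now on, $C=1000$. We have not optimized this constant.

**Theorem 1.** *Let $G$ be any SAG and let $0<\eta\le1$. Then*

*(i) $\mathbb A^*(\eta)\log n\le T(10\eta)+(9\tau/\eta)\log n+1$; and*

*(ii) if $\eta\ge C\sigma$, then*
$$\mathbb A^*(\eta)\log n\ge(1-\delta)\,T(\eta/C)-O\big(\log\log n+\log(1/\eta)\big).$$

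*Proof:* (i) Fix a scheme and take $X''=X$. Let $P^*$ maximize $H$ over the couplings with $\Lambda(P)\le6\eta$. If there are none, let $P^*$ be uniform. On the event of Lemma 2, the true coupling is feasible and $H(P^*)\le T(10\eta)$. By Lemma 3, the log-loss of $P^*$ is then at most $T(10\eta)$.

Now consider the attack $(P^*_{ij}+1/n)/2$. Its log-loss is at most $T(10\eta)+\log2$ on this event, and it never exceeds $\log n+\log2$. Taking expectations proves (i).

(ii) Take any coupling $P$ with
$$D(P)\le2\eta/C,\qquad H(P)\ge T(\eta/C)-1. \tag{7}$$
The slack in (7) is for use in Section 5.

We cut each column $j$ of $P$ into layers. Sort its entries as $p_1\ge\dots\ge p_n$, and put $p_{n+1}=0$. For each $k$, give weight $p_k-p_{k+1}$ to the set of the first $k$ users, dropping sets of weight zero. The layers of column $j$ that contain $u$ have total weight $P_{uj}$. Hence the layers of all columns form a fractional partition, with at most $L=\lfloor\log_2n\rfloor+1$ scales.

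For any set $U$ and any real $z$, we have $\sum_{u\in U}|x_u-\bar x_U|\le2\sum_{u\in U}|x_u-z|$. Taking $z=x_j$ for the layers of column $j$ gives
$$\beta\le2D(P)\le4\eta/C. \tag{8}$$

To sample from column $j$, one can choose $k$ with probability $k(p_k-p_{k+1})$ and then choose one of the first $k$ users uniformly. Given the scale $\ell$ of $k$, that user is among the first $2^{\ell+1}$, and $2^{\ell+1}\le2k$. The entropy of the column is therefore at most $\log L+\mathbb E\log(2k)$. Averaging over columns,
$$\frac1n\sum_a\lambda_a|U_a|\log|U_a|\ge H(P)-\log(2L). \tag{9}$$

Let $K=\lceil(CL/\eta)^2\rceil$. We claim that some partition with loss at most $\eta/2$ satisfies
$$\frac1n\sum_u\log k(u)\ge T(\eta/C)-2-\log\big(8L(K+1)\big). \tag{10}$$

If $K>n$, the right side is negative and the partition into singletons works. Otherwise, take a good run of Algorithm 1 with $\phi_a=\log|U_a|/\log n$. By (8), its loss is at most
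$$4(64+20+12)\,\eta/C<\eta/2.$$
By (9) and Lemma 4(iii), the average of $\log|U(u)|$ is at least
$$H(P)-\log(2L)-\frac{8\log n}{\sqrt K}\ge H(P)-\log(2L)-1.$$
By Lemma 4(ii) and Jensen's inequality, the average of $\log(|U(u)|/k(u))$ is at most $\log(4(K+1))$. This proves (10).

Release $X_\Pi$, and tell the adversary the partition and the class of every node. This can only lower the entropy. The posterior of $\pi$ is then uniform over the bijections that respect the classes and the seeds.

A non-seed user $u$ is thus hidden among $1+B$ users, where $B\sim\mathrm{Bin}(k(u)-1,1-\delta)$. Since $\mathbb E[1/(1+B)]\le1/((1-\delta)k(u))$, Jensen's inequality shows that $u$ contributes at least
$$(1-\delta)\log\big((1-\delta)k(u)\big)\ge(1-\delta)\log k(u)-1$$
to the sum of the entropies. Together with (10), this proves (ii). □

**Corollary 1.** *Consider a sequence of SAGs with $n\to\infty$ and $\sigma,\tau,\delta\to0$. Then*
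$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathbb A^*(\eta)=\lim_{\eta\downarrow0}\limsup_{n\to\infty}\frac{T(\eta)}{\log n},$$
*and likewise with $\liminf$. Both identities also hold if the anonymity of a scheme is replaced by its seedless joint anonymity $H(\pi\mid\text{release})/(n\log n)$.*

*Proof:* For fixed $\eta$, all error terms in Theorem 1 are $o(\log n)$. This gives the first claim.

Revealing the seeds lowers the joint entropy by at most $\delta n\log n$, and the remaining joint entropy is at most the sum of the marginal entropies. So the upper bound carries over. For the lower bound, the class release has joint entropy at least
$$\sum_{\text{classes }U}\log|U|!\ge\sum_u(\log k(u)-1),$$
and (10) applies. □

### 4.4 Evaluation

We evaluate $T$ on two families, with $s=1$.

**Graphs near a block model.** Suppose that $X$ is within $\eta/2$, in the norm (1), of a matrix with $q$ distinct rows. The corresponding partition, viewed as a coupling, has $D\le\eta$. Hence $T(\eta)\ge\log(n/q)$. For example, for fixed $\eta$ and $\theta=1$, an Erdős–Rényi graph with $d\to\infty$ has $T(\eta)=\log n$ with high probability.

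**Overlapping communities with attributes.** Fix $r\ge1$, $r'\ge0$, and $\theta\in(0,1)$, except that $\theta=1$ if $r'=0$. Let $V=[q]^{r+r'}\times[k]$, where $q$ is even, $q\to\infty$, and $n/q\to\infty$. Link two users if they agree in one of the first $r$ coordinates. Give user $u$ the attribute $(i,u_i)$ for each $r<i\le r+r'$.

Pairing users who differ only in the last coordinate gives $D\le2/d$. So $T(\eta)\ge\log k$ for fixed $\eta$ and large $n$.

For the converse, choose uniformly random balanced signs $\epsilon$ on $[q]$. For $i\le r$, take $f(w)=\epsilon_{w_i}$ on user columns and zero elsewhere. Then
$$\langle X_u,f\rangle=\frac{\theta}{nd}\Big(\frac nq\Big(1-\frac1q\Big)^{r-1}-1\Big)\epsilon_{u_i}.$$
Since $d\le rn/q$, the coefficient is eventually at least $\theta/(2rn)$. The analogous query for an attribute coordinate has coefficient $(1-\theta)/(r'n)$.

Averaging over $\epsilon$ shows that a coupling with $D\le\eta$ changes one of the first $r+r'$ coordinates with probability $O(\eta)$. Here the constant depends on $r,r',\theta$. Hence
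$$\log k\le T(\eta)\le\log k+O(\eta)\log n+\log2.$$

For instance, take $\sqrt n$ disjoint cliques of size $\sqrt n$, with no attributes. The value in Corollary 1 is $1/2$. Adding one attribute coordinate that cuts across the cliques ($r=r'=k=1$) lowers it to $0$, although each attribute is shared by $\sqrt n$ users.

### 4.5 Discussion

The seed condition cannot be dropped. Release the disjoint cliques above unchanged, and suppose that $\delta d\to0$. Almost all cliques then contain no seed. A node in such a clique is uniformly distributed over all users of seedless cliques. The anonymity therefore tends to $1$, although $T(\eta)/\log n\le1/2+O(\eta)+o(1)$.

This anonymity comes from a global symmetry. Theorem 1 shows that, once $\delta sd\to\infty$, only the anonymity accounted for by approximate twins remains.

## 5 De-anonymization and Anonymization

### 5.1 Twin-SAG

For a matrix $B$, let $\|B\|_*$ be the maximum of $\sum_{r,c}B_{rc}\langle y_r,z_c\rangle$ over vectors $y_r,z_c$ of length at most one. This norm is the value of a semidefinite program. Grothendieck's inequality [27] gives
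$$\|B\|\le\|B\|_*\le1.79\,\|B\|. \tag{11}$$

The quantity $D(P)$ is the norm (1) of the matrix with rows $P_{uj}(X_u-X_j)$, and $\Lambda(P)$ has the same form. Replacing that norm by $\|\cdot\|_*$ defines $D_*$ and $\Lambda_*$. Both are convex and nondecreasing in the entries of $P\ge0$, and both can be evaluated to any required accuracy in polynomial time.

> **Algorithm 2: Twin-SAG attack**
> 1. Restrict the release and the auxiliary data to the attribute columns and the seed columns, scaling the latter by $1/\delta$.
> 2. Maximize $H(P)$ over the couplings with $\Lambda_*(P)\le6\eta$.
> 3. Output the rows of $P$, or uniform rows if the optimization fails.

> **Algorithm 3: Twin-SAG defense**
> 1. Maximize $H(P)$, to within $1$, over the couplings with $D_*(P)\le2\eta/C$.
> 2. Cut $P$ into layers and choose $K$ as in the proof of Theorem 1. If $K>n$, release $X$ and stop.
> 3. Repeat Algorithm 1 until (10) holds and $\|X-X_\Pi\|_*\le\eta$ is certified. Release $X_\Pi$.

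**Theorem 2.** *Let $G$ be any SAG and let $0<\eta\le1$.*

*(i) Algorithm 2 can be implemented in polynomial time. For any two $\eta$-copies $X',X''$, its log-loss is at most $T(10\eta)+1$ with probability at least $1-9\tau/\eta$ over the seeds.*

*(ii) If $\eta\ge C\sigma$, Algorithm 3 runs in expected polynomial time, always has loss at most $\eta$, and attains the bound of Theorem 1(ii).*

*(iii) A number between $T(\eta)-1$ and $T(2\eta)$ can be computed in polynomial time.*

*Proof:* (i) Work on the event of Lemma 2. By (11), $\Lambda_*(Q)\le5.37\eta$, so $Q$ is strictly feasible. Every feasible $P$ has $\Lambda(P)\le6\eta$. By Lemmas 2 and 3, the exact maximizer $P^*$ has log-loss at most $T(10\eta)$.

Because $Q$ has slack, the feasible set contains a ball, relative to the affine hull of the couplings, whose radius has polynomial bit length. The ellipsoid method [30] therefore approximates the maximum in polynomial time. Since $H$ is strongly concave, we can compute $P^*$ to entrywise accuracy $1/(2n)$.

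Add $1/(2n)$ to every computed entry and normalize the rows. The result is at least $P^*/2$ entrywise, so the log-loss grows by at most $\log2$.

(ii) The identity coupling is strictly feasible in line 1, so the same method applies. By (11), the resulting $P$ satisfies (7). A good run satisfies (10) and has $\|X-X_\Pi\|_*\le1.79\,\eta/2<0.9\eta$, so it is accepted. The expected number of runs is at most four. Every accepted run has loss at most $\eta$ and satisfies (10), which is all that the end of the proof of Theorem 1 uses.

(iii) Maximize $H$, to within $1$, over the couplings with $D_*(P)\le2\eta$, and apply (11). □

The attack uses neither $G$ nor any description of the scheme. Its guarantee holds for each release separately, including a release designed against it.

### 5.2 Extension: Top-$t$ Lists

De-SAG keeps $t$ candidates for each node. The same analysis determines how long such lists must be. For an integer $1\le t\le n$, define
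$$F_t(\eta)=\max\Big\{\frac1n\sum_{u,j}P_{uj}:P\text{ is a subcoupling},\ P_{uj}\le\frac1t,\ D(P)\le\eta\Big\}.$$

**Theorem 3.** *Let $G$ be any SAG and let $0<\eta,\gamma\le1$.*

*(i) There is a polynomial-time attack that outputs lists of at most $2t$ candidates. For any two $\eta$-copies, with probability at least $1-9\tau/\eta$, at most $nF_t(10\eta)+1$ of the lists miss the true user.*

*(ii) If $\eta\ge C\sigma$, one can find in expected polynomial time a class release with loss at most $\eta$ in which at least $n(F_t(\eta/C)-\gamma)$ users lie in classes of size $\Omega(\gamma^4\eta^2t)$.*

*Proof:* (i) Let $|P|$ denote the sum of the entries of $P$. Maximize $|P|$, to within $1/(2t)$, over the subcouplings with entries at most $1/t$ and $\Lambda_*(P)\le6\eta$. Give node $i$ the list $\{j:P_{ij}>1/(2t)\}$.

Work on the event of Lemma 2. Let $Q'$ be $Q$ restricted to the nodes whose lists miss the true user. Then
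$$\Big(1-\frac1{2t}\Big)P+\frac1{2t}Q'$$
is feasible, and its entry sum is $|P|+(|Q'|-|P|)/(2t)$. Hence $|Q'|\le|P|+1$. By Lemma 2(ii), $|P|\le nF_t(10\eta)$.

(ii) Using $D_*$, find a subcoupling $P$ with entries at most $1/t$ such that
$$D(P)\le2\eta/C,\qquad|P|/n\ge F_t(\eta/C)-\gamma/4.$$
Cut its columns into layers, and discard the layers with fewer than $k_0=\lceil\gamma t/4\rceil$ users. The layers of one column have total weight at most $1/t$. So this removes mass at most $(k_0-1)/t\le\gamma/4$ from each column.

Split each remaining layer into pieces with sizes in $[k_0,2k_0)$, keeping its weight. Add singletons to complete a fractional partition. At most three scales occur, and (8) still holds.

Let $K=\lceil(2C/(\gamma\eta))^2\rceil$. We show that classes of size at least $\gamma^2t/(128K)$ contain the required number of users. If $K>n$, this size is less than one and singletons suffice.

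Otherwise, take a good run, with $\phi_a=1$ on the pieces and $\phi_a=0$ on the added singletons. As before, its loss is less than $\eta/2$. Since $8/\sqrt K\le\gamma/4$, at least $n(F_t(\eta/C)-3\gamma/4)$ users pick a piece. The average of $|U(u)|/k(u)$ is at most $8K$, so this ratio exceeds $32K/\gamma$ for at most $\gamma n/4$ users. Every other user who picked a piece has
$$k(u)\ge\frac{k_0\gamma}{32K}\ge\frac{\gamma^2t}{128K}.$$
The loss and the class sizes can be checked as in Algorithm 3, so we repeat until the check succeeds. □

Under a class release, any list of $t'$ candidates catches a user of a class of size $k$ with probability at most $\delta+t'/k$. Thus, for fixed $\eta$ and $\gamma$, the two parts of Theorem 3 match up to constant factors in the loss and the list size, and $O(\gamma+\delta+1/n)$ in the fraction of users.

### 5.3 Extension: Edit Distance

Some applications need most individual links to survive. For these, we replace the norm in the definition of loss by the entrywise $\ell_1$ norm. We also replace $D$ and $\Lambda$ by
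$$D_1(P)=\sum_{u,j}P_{uj}\|X_u-X_j\|_1,\qquad\Lambda_1(P)=\sum_{i,j}P_{ij}c_{ij},$$
where $c_{ij}=\|(X')^S_{\pi(i)}-(X'')^S_j\|_1$. The quantities $\mathbb A^*$, $T$, and $F_t$ are redefined accordingly.

**Theorem 4.** *Theorems 1–3 hold for edit distance, with the following changes. The defense needs no condition on $\sigma$. The attack bounds require $\delta d\ge6\eta^{-1}\log n$. In them, $10\eta$ becomes $15\eta$, and $9\tau/\eta$ becomes $4\tau^2/\eta+1/n$.*

*Proof:* For the defense, a user picks $a$ with probability at most $\lambda_a$. Hence, for the fractional partitions used above,
$$\mathbb E\|X-Y\|_1\le\sum_a\lambda_a\sum_{u\in U_a}\|X_u-\bar X_a\|_1\le2D_1(P).$$
Inequality (4) also holds in $\ell_1$. These two facts replace Lemma 4(i).

For the attack, put $e=\|(X-X')^S\|_1+\|(X-X'')^S\|_1$, which has mean at most $2\eta$. Before sampling, each user column contributes at most $2/(sd)$ to the two errors together. So $\operatorname{Var}e\le4\eta/(\delta sd)=4\eta\tau^2$. By Chebyshev's inequality, $\Lambda_1(Q)\le e\le3\eta$ except with probability $4\tau^2/\eta$.

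Suppose that the neighborhoods of two users differ in $k$ users, of whom $B$ are seeds. Then $\mathbb E\exp(-B)\le\exp(-\delta k/2)$. Hence $B\ge\delta k/2-3\log n$ except with probability $n^{-3}$. By a union bound, with probability at least $1-1/n$, all pairs satisfy
$$\|X_u-X_j\|_1\le2\|X^S_u-X^S_j\|_1+\frac{6\log n}{\delta nd}.$$
On both events, every subcoupling with $\Lambda_1(P)\le4\eta$ has
$$D_1(P^\pi)\le2(4\eta+3\eta)+\eta=15\eta.$$
This replaces Lemma 2, with the constraint $\Lambda_1(P)\le4\eta$. The remaining arguments are unchanged, and no relaxation is needed. □

### 5.4 Discussion

The cost $c_{ij}$ is a weighted sum of the attribute difference of [1] and the difference between seed neighborhoods. Set-based De-SAG computes a best matching for a weighted sum of this kind. The attack of Theorem 4 instead maximizes entropy under a cost constraint. Its solution has the form $P_{ij}=\alpha_i\alpha'_j\exp(-\zeta c_{ij})$, familiar from entropic optimal transport [31].

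The two notions of utility can give opposite answers. Take an Erdős–Rényi graph with $\theta=1$ and $\log n\ll d\ll n$. With high probability, all pairs of rows of $X$ are at $\ell_1$ distance at least $1/n$. Its twin entropy for edit distance is then at most $\eta\log n+\log2$, while for the cut norm it is $\log n$.

Finally, our guarantees concern the link between a released node and a user. They are not differential privacy, and they do not hide a property shared by a whole class. The results are asymptotic, and the constants are too large to certify datasets of the sizes studied in [1].

## 6 Conclusion and Future Work

In this paper, we study the anonymity of an arbitrary SAG against adversaries with sparse random seeds. When the average degree and the average number of users per attribute are large, link weights are bounded, and the seed density is well above $1/d$, the twin entropy determines the best anonymity at a given cut-norm loss. The characterization holds up to a constant factor in the loss and is exact as the loss vanishes. A maximum-entropy attack and a class-based defense attain the two bounds efficiently. In this regime, the results address the three problems left open in [1].

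Three questions remain. First, we do not determine the exact anonymity at a fixed positive loss. Second, our bounds do not match for graphs of bounded average degree, where small components can be exchanged without their users being twins. Third, it would be useful to know when the attributes can replace the seeds.

## References

[1] S. Ji, T. Wang, J. Chen, W. Li, P. Mittal, and R. Beyah, *De-SAG: On the De-anonymization of Structure-Attribute Graph Data*, IEEE Transactions on Dependable and Secure Computing, 2019.

[2] A. Narayanan and V. Shmatikov, *De-anonymizing Social Networks*, S&P 2009.

[3] L. Yartseva and M. Grossglauser, *On the Performance of Percolation Graph Matching*, COSN 2013.

[4] N. Korula and S. Lattanzi, *An Efficient Reconciliation Algorithm for Social Networks*, VLDB 2014.

[5] E. Mossel and J. Xu, *Seeded Graph Matching via Large Neighborhood Statistics*, SODA 2019.

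[6] K. Liu and E. Terzi, *Towards Identity Anonymization on Graphs*, SIGMOD 2008.

[7] L. Zou, L. Chen, and M. T. Özsu, *K-Automorphism: A General Framework for Privacy Preserving Network Publication*, VLDB 2009.

[8] M. Hay, G. Miklau, D. Jensen, D. Towsley, and P. Weis, *Resisting Structural Re-identification in Anonymized Social Networks*, VLDB 2008.

[9] S. Bhagat, G. Cormode, B. Krishnamurthy, and D. Srivastava, *Class-based Graph Anonymization for Social Network Data*, VLDB 2009.

[10] F. Bonchi, A. Gionis, and T. Tassa, *Identity Obfuscation in Graphs through the Information Theoretic Lens*, ICDE 2011.

[11] P. Boldi, F. Bonchi, A. Gionis, and T. Tassa, *Injecting Uncertainty in Graphs for Identity Obfuscation*, VLDB 2012.

[12] M. Riondato, D. García-Soriano, and F. Bonchi, *Graph Summarization with Quality Guarantees*, ICDM 2014.

[13] A. Gupta, A. Roth, and J. Ullman, *Iterative Constructions and Private Data Release*, TCC 2012.

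[14] C. Borgs, J. Chayes, and A. Smith, *Private Graphon Estimation for Sparse Graphs*, arXiv:1506.06162.

[15] D. Rebollo-Monedero, J. Forné, and J. Domingo-Ferrer, *From t-Closeness-Like Privacy to Postrandomization via Information Theory*, IEEE Transactions on Knowledge and Data Engineering, 2010.

[16] P. Pedarsani and M. Grossglauser, *On the Privacy of Anonymized Networks*, KDD 2011.

[17] Y. Wu, J. Xu, and S. H. Yu, *Settling the Sharp Reconstruction Thresholds of Random Graph Matching*, IEEE Transactions on Information Theory, 2022.

[18] H. Du, *Optimal Recovery of Correlated Erdős–Rényi Graphs*, arXiv:2502.12077.

[19] N. Zhang, Z. Wang, W. Wang, and L. Wang, *Attributed Graph Alignment*, IEEE Transactions on Information Theory, 2024.

[20] D. Huang, C. Tian, and P. Yang, *Attributed Network Alignment: Statistical Limits and Efficient Algorithm*, arXiv:2604.04365.

[21] M. H. Ahmad Yarandi and L. Ganassali, *Sharp Statistical Thresholds for Attributed Gaussian Graph Matching*, arXiv:2603.23305.

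[22] W.-H. Lee, C. Liu, S. Ji, P. Mittal, and R. Lee, *Quantification of De-anonymization Risks in Social Networks*, arXiv:1703.04873.

[23] A. Frieze and R. Kannan, *Quick Approximation to Matrices and Applications*, Combinatorica, 1999.

[24] L. Lovász and B. Szegedy, *Szemerédi's Lemma for the Analyst*, Geometric and Functional Analysis, 2007.

[25] M. Rudelson and R. Vershynin, *Sampling from Large Matrices: An Approach through Geometric Functional Analysis*, Journal of the ACM, 2007.

[26] F. Topsøe, *Information Theoretical Optimization Techniques*, Kybernetika, 1979.

[27] N. Alon and A. Naor, *Approximating the Cut-Norm via Grothendieck's Inequality*, SIAM Journal on Computing, 2006.

[28] O. Klopp and N. Verzelen, *Optimal Graphon Estimation in Cut Distance*, arXiv:1703.05101.

[29] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[30] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

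[31] M. Cuturi, *Sinkhorn Distances: Lightspeed Computation of Optimal Transport*, NIPS 2013.
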